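# Sharp estimates of the variance produced by absorption in noisy parametrized quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-unital noise can keep the loss variance of an arbitrarily deep parametrized circuit away from zero. Crognaletti, Grossi and Bassi describe this effect as *absorption*. In their solvable model the surviving variance scales between the first and the second power of the noise rate, and they suggest that mixing ideal and noisy qubits might do better. We determine how much better. For arbitrary channels interleaved with single-qubit 2-designs, absorption gives qubits with error rate $p$ a variance $O(p^{\alpha}+\tau p)$, where $\tau$ is the refresh time of the remaining qubits and

$$\alpha=\log_3(5/3)=0.4649\ldots$$

The bound is independent of the depth and of the number of qubits. Both terms are optimal, the first up to a logarithmic factor. If the noisy qubits are unentangled, the optimal exponent is $1/2$. The proof rests on a sharp hypercontractive inequality for random local rotations of an arbitrary entangled state, for which Bell pairs are extremal.

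## I. Introduction

The loss of a deep, randomly initialized quantum circuit typically concentrates around its mean [1], and depolarizing noise aggravates the problem [2]. Non-unital noise behaves differently, since it can leave local observables with a variance that survives at every depth [3, 4]. This has motivated architectures that deliberately reset some of their qubits [5, 6].

Crognaletti, Grossi and Bassi [7] treat arbitrary channels through a non-negative *locality transfer matrix* (LTM). In their analysis, the surviving variance is an absorption term. For a unitary layer followed by a global reset of probability $p$, they find that this term has order $p$ for slowly entangling layers and order $p^2$ for rapidly entangling ones. They also propose that devices with both ideal and noisy qubits could have a larger variance than devices of either kind. Such clean and dirty registers were studied earlier, as a model of partial error correction, in Ref. [8].

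Absorption has a cost, because a channel that polarizes a qubit also disturbs it. The results above evaluate or bound the variance for particular noise models, and they leave this trade-off undetermined. We therefore ask: *over all channels, how much variance can absorption deliver to qubits whose error rate per layer is $p$?*

We show that the linear law is optimal when all qubits are clean. With $O(\log(1/p))$ additional dirty qubits, a fixed channel reaches $p^{\log_3(5/3)}$ up to a logarithmic factor. No number of rapidly refreshed dirty qubits improves this exponent.

The main tool is a new hypercontractive inequality. Such inequalities are known for products of depolarizing channels on qubits [9] and, recently, on qudits [10], as well as for random product states [11]. Here the dirty register may be in any entangled state, so the relevant map is not a tensor product. A purity bound combined with Ref. [9] would give only the exponent $1/5$. We obtain the optimal one by removing one qubit at a time while treating the others as a reference system. This viewpoint comes from the theory of completely bounded norms [12], and the removal step adapts King's use of the Lieb–Thirring inequality [13].

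## II. Motivating examples

We consider the layered circuits of Ref. [7], with single qubits as subsystems:

$$\Phi_\theta=\mathcal U_{L+1}\circ\mathcal E_L\circ\mathcal U_L\circ\cdots\circ\mathcal E_1\circ\mathcal U_1 . \tag{1}$$

The $\mathcal E_l$ are arbitrary channels that do not depend on $\theta$. Each $\mathcal U_l$ applies to every qubit an independent gate drawn from a unitary 2-design. We write $\mathbb V^L_{\rho,H}$ for the variance of the loss $\operatorname{Tr}[\Phi_\theta(\rho)H]$.

Take first one qubit and $H=Z$. Suppose that each layer replaces the qubit by a pure state with probability $q$, where $q$ is drawn independently for each layer and has mean $\epsilon>0$. The Bloch vector evolves as

$$v\mapsto(1-q)Rv+qw,$$

where $|w|=1$ and $R$ is an independent random rotation with $\mathbb ER=0$. Hence $\mathbb E|v|^2\mapsto \mathbb E(1-q)^2\,\mathbb E|v|^2+\mathbb Eq^2$. The variance is $\mathbb E|v|^2/3$, so it converges to

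$$\mathbb V^\infty_{\rho,Z}=\frac13\,\frac{\mathbb Eq^2}{2\epsilon-\mathbb Eq^2}\ \ge\ \frac{\mathbb Eq^2}{6\epsilon}. \tag{2}$$

A constant $q$ gives the linear law of Ref. [7].

A fixed channel can make $q$ fluctuate by reading the random gates on other qubits. Call the original qubit $c$, and add a qubit $b$ and a control register. For a projector $M$ and a state $\sigma$ on the control register, let $\mathcal E_{M,\sigma}$ be the channel that applies the unitary

$$M\otimes\mathrm{SWAP}_{cb}+(1-M)\otimes 1 \tag{3}$$

and then resets the control register to $\sigma$ and $b$ to $|0\rangle$. No noise acts directly on $c$. From the second layer onward, $c$ follows the recursion above with

$$q=\operatorname{Tr}[U\sigma U^\dagger M],$$

where $U$ is the current layer of gates on the control register.

For example, $M=\sigma=|0\rangle\langle0|^{\otimes k}$ gives $\epsilon=2^{-k}$ and $\mathbb Eq^2=3^{-k}$. The variance then has order $\epsilon^{\log_2(3/2)}\approx\epsilon^{0.585}$, which already exceeds the linear law.

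## III. General quantum channels

We write $\operatorname{tr}$ for the *normalized* trace and set $\|A\|_r=(\operatorname{tr}|A|^r)^{1/r}$. Norms of vectors and functions are likewise taken with respect to uniform probability measures.

For a set $\kappa$ of qubits, $A_\kappa$ is the component of $A$ on the Pauli strings with support exactly $\kappa$, and $\mathbb E_{P\in\kappa}$ is the uniform average over those strings. The map $\Pi_SA=\sum_{\kappa\subseteq S}A_\kappa$ is the normalized partial trace over the complement of $S$. It is a contraction for every $\|\cdot\|_r$ with $r\geq1$.

The 2-design property implies that, for every Hermitian $A$ and every quadratic form $F$,

$$\mathbb E_U F(U^\dagger AU)=\sum_\kappa\|A_\kappa\|_2^2\ \mathbb E_{P\in\kappa}F(P). \tag{4}$$

In particular, setting $a_\sigma(\kappa)=\mathbb E_{P\in\kappa}\operatorname{Tr}[\sigma P]^2\le1$ for a state $\sigma$, we have

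$$N_\sigma(O):=\mathbb E_U\operatorname{Tr}[U\sigma U^\dagger O]^2=\sum_\kappa a_\sigma(\kappa)\|O_\kappa\|_2^2\le\|O\|_2^2 . \tag{5}$$

The LTM of layer $l$ is

$$(T_l)_{\lambda,\kappa}=\mathbb E_{P\in\kappa}\|(\mathcal E_l^\dagger P)_\lambda\|_2^2 .$$

Its columns sum to at most one, because $\|\mathcal E_l^\dagger P\|_\infty\le1$. We regard the missing mass as a probability of being *killed*.

For a traceless $H$ with $\|H\|_2=1$, define a Markov chain of supports by drawing $\kappa_0$ with probability $\|H_{\kappa_0}\|_2^2$ and using $T_{L-j}$ to pass from $\kappa_j$ to $\kappa_{j+1}$. The loss has mean zero, and iterating Eq. (4) gives the variance formula of Ref. [7] in the form

$$\mathbb V^L_{\rho,H}=\mathbb E\,a_\rho(\kappa_L), \tag{6}$$

where killed trajectories contribute zero.

For the maximally mixed input, Eq. (6) is the probability of having reached the absorbing state $\emptyset$. In a homogeneous circuit, where all $\mathcal E_l$ coincide, its limit is the absorption term of the trivial block $\mathcal B_0$ in Ref. [7].

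We now split the qubits into a clean set $C$ and a dirty set $D$, and describe both through the LTM.

**Definition III.1 (Error rate).** Let

$$e_l(\kappa)=1-\sum_{\lambda\subseteq C}(T_l)_{\lambda,\kappa}.$$

The set $C$ has *error rate $p$* if $e_l(\{m\})\le p$ for every $m\in C$ and every layer $l$.

This is a rate per qubit, and it counts both damping and leakage into $D$. An arbitrary unitary acting within $C$ has error rate zero.

**Definition III.2 (Refresh time).** The set $D$ is *$(\tau,\gamma)$-refreshed*, with $0<\gamma\leq1$, if a chain started at any $\{m\}\subseteq D$ is killed with probability at least $\gamma$ during any $\tau$ consecutive layers. For $D=\emptyset$ we set $\tau=0$ and $\gamma=1$.

If every channel ends by resetting $D$, we may take $\tau=1$ and $\gamma=2/3$. A unitary followed by a fixed non-unitary noise channel on each dirty qubit also has $\tau=1$, with $\gamma$ determined by that noise.

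## IV. Results

Throughout, we set

$$s=\log_59=1.3652\ldots,\qquad \alpha=\frac2s-1=\log_3\frac53 .$$

### A. Variance generated by one layer

Equation (2) suggests that the first task is to bound the second moment of an outcome probability in terms of its mean. The following inequality does this for all states and observables.

**Theorem IV.1 (Hypercontractivity of local rotations).** *For every state $\sigma$ and every Hermitian operator $O$ on any number of qubits,*

$$\mathbb E_U\operatorname{Tr}[U\sigma U^\dagger O]^2\le\|O\|_s^2 , \tag{7}$$

*where $U$ is a product of independent single-qubit 2-design gates. No index smaller than $s$ works, even on two qubits. If $\sigma$ is fully separable, $s$ may be replaced by $4/3$.*

The proof is given in Appendix A. Equality holds when $\sigma$ is a Bell pair and $O=1+4\sigma$. Thus entanglement raises the optimal index, but multipartite entanglement raises it no further than pairs do.

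### B. Deep circuit limit

Let $S_L$ be the probability that the chain survives and meets $C$ at every time $0,\dots,L$. These trajectories carry the initial state of the clean register directly to the output. The next theorem bounds the contribution of all the others.

**Theorem IV.2 (Absorption bound).** *Consider a circuit of the form (1) in which $C$ has error rate $p$ and $D$ is $(\tau,\gamma)$-refreshed. Let $H$ be a traceless observable on $C$ with $\|H\|_2=1$. Then, for all $\rho$ and $L$,*

$$\mathbb V^L_{\rho,H}\le S_L+\frac{20}{\gamma}\left(p^{\alpha}+\tau p\right). \tag{8}$$

*The term $S_L$ can be omitted if $\rho$ is the product of the maximally mixed state on $C$ and any state on $D$. Moreover, $p^\alpha$ can be replaced by*

*(a) $p^{1/2}$, if the reduced state of $D$ is fully separable initially and after every channel;*

*(b) $(3/2)^{|D|}\,p$, with no further assumption.*

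The proof is given in Appendix B.

Taking the maximally mixed input shows that the second term of Eq. (8) bounds absorption into $\mathcal B_0$. If the circuit forgets its input, meaning that the chain is almost surely killed or absorbed at $\emptyset$, it therefore bounds $\mathbb V^\infty_{\rho,H}$ for every $\rho$.

For $D=\emptyset$, part (b) limits absorption to $20p$. The linear law of Ref. [7] is thus optimal among all weakly noisy channels, however correlated or entangling they are. For fixed $\tau$ and $\gamma$, part (b) also shows that any exponent below one requires $\Omega(\log(1/p))$ dirty qubits.

### C. Matching lower bounds

**Theorem IV.3 (Optimality).** *There are circuits with one clean qubit of error rate $p$ and observable $H=Z$ that satisfy the following, for every input $\rho$.*

*(a) For all sufficiently small $p$, a homogeneous circuit with $O(\log(1/p))$ dirty qubits, which are $(1,2/3)$-refreshed, has*

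$$\mathbb V^\infty_{\rho,Z}\ge c_0\,\frac{p^{\alpha}}{\log(1/p)},$$

*where $c_0>0$ is universal.*

*(b) For every $\delta>0$ and all sufficiently small $p$, a homogeneous circuit whose channel is a unitary followed by single-qubit resets of $D$ has $\mathbb V^\infty_{\rho,Z}\ge p^{1/2+\delta}$.*

*(c) For $\tau\ge3$ and $0<\tau p\le1/4$, a circuit of period $\tau$ with one $(\tau,1/2)$-refreshed dirty qubit has $\liminf_{L}\mathbb V^L_{\rho,Z}\ge\tau p/144$.*

The proof is given in Appendix C. Together, Theorems IV.2 and IV.3 show that for $\gamma=1/2$, $\tau\geq1$ and $\tau p\le1/4$, the largest absorbed variance is $p^\alpha+\tau p$, up to a factor $O(\log(1/p))$.

The channel in part (a) prepares $k$ Bell pairs and, one layer later, tests which of them are unchanged. It triggers the swap in Eq. (3) when exactly three quarters of them pass. Up to polynomial factors in $k$, this gives $\mathbb Eq=3^{-k/2}$ and $\mathbb Eq^2=5^{-k/2}$, which explains the numbers in $\alpha$.

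The additional variance is shared by many layers. In the deep limit of this circuit, redraw the gate on the clean qubit $j$ layers before the output. By the recursion of Section II, the loss changes in mean square by

$$2\big(\mathbb E(1-q)^2\big)^j\,\mathbb V^\infty_{\rho,Z}\ge2(1-p)^j\,\mathbb V^\infty_{\rho,Z}.$$

Each of the last $1/p$ layers therefore has an influence of the same order as the full variance.

### D. Connection with stochastic unravellings

Reference [7] shows that the variance cannot decrease when a channel is replaced by an unravelling whose random labels are treated as parameters. Equation (2) shows how large the gain can be. The jump unravelling of a weak reset has $q\in\{0,1\}$, and it gives variance $1/3$ for every $\epsilon$. That model, however, chooses a different channel for each parameter value.

The channel $\mathcal E_{M,\sigma}$ is fixed, and it implements an unravelling whose labels are the gates on the dirty qubits. For $0\le M\le1$ we have $\|M\|_s^s\le\operatorname{tr}M$, so Theorem IV.1 gives

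$$\mathbb Eq^2\le(\mathbb Eq)^{\log_35}.$$

This is the analogue of small-set expansion on the Boolean cube [14]. It limits how closely a measurement of locally randomized qubits can imitate the jump unravelling, which has $\mathbb Eq^2=\mathbb Eq$. By Theorem IV.2, coherent couplings to the dirty register do not improve the exponent.

## V. Discussion

Mixed registers of ideal and noisy qubits can outperform uniformly weak noise, as anticipated in Ref. [7]. At fixed refresh parameters, the optimal exponent of the error rate is $1$ with a bounded number of dirty qubits, $1/2$ with unentangled dirty qubits, and $\log_3(5/3)$ in general. The advantage is polynomial, so absorption cannot give an inverse-polynomial variance to qubits with a superpolynomially small error rate.

We have not determined whether the logarithmic loss in Theorem IV.3(a) is necessary. The exponent for subsystems larger than a qubit also remains open, since Lemma A.1 uses a property special to $SU(2)$. Finally, the example attaining $\tau p$ relies on a periodic schedule. It would be interesting to know how much of this term a homogeneous circuit on far fewer than $\tau$ qubits can attain.

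## Appendix A: Proof of Theorem IV.1

### 1. Preliminaries

We use three published inequalities. A prime denotes the conjugate index.

**Scalar hypercontractivity** (Latała–Oleszkiewicz and Wolff [15]; see Theorem 10.18 of Ref. [14]). Let $x$ be a real function on a finite probability space whose smallest atom has mass $1/(1+e^u)$, with $u>0$. For $1<r<2$,

$$(\mathbb Ex)^2+\frac{\sinh(u/r')}{\sinh(u/r)}\operatorname{Var}x\le\|x\|_r^2 .$$

For four equally likely points, $e^u=3$. Since $3^{1/s}=\sqrt5$ and $3^{1/s'}=3/\sqrt5$, the ratio at $r=s$ equals $1/3$. Hence

$$(\mathbb Ex)^2+\tfrac13\operatorname{Var}x\le\|x\|_s^2\qquad(x\in\mathbb R^4). \tag{A1}$$

**Lieb–Thirring inequality** (in the form of Eq. (19) of Ref. [13]). For a rectangular matrix $F$, a matrix $\Theta\ge0$ and $r\ge1$,

$$\operatorname{Tr}(F\Theta F^\dagger)^r\le\operatorname{Tr}\big[(F^\dagger F)^r\Theta^r\big]. \tag{A2}$$

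**Qubit hypercontractivity** [9]. For Hermitian $O$ and $1\le r\le2$,

$$\sum_\kappa(r-1)^{|\kappa|}\|O_\kappa\|_2^2\le\|O\|_r^2 . \tag{A3}$$

By Eq. (5), $N_\sigma(O)$ is the same for all 2-designs. We may therefore draw each gate uniformly from the finite single-qubit Clifford group $G\subset SU(2)$. For $z:G^k\to[0,\infty)$, define the map on $k$ qubits

$$\Gamma_z(B)=\mathbb E_U\,z(U)\,UBU^\dagger .$$

### 2. Removing one qubit

**Lemma A.1.** *For every $z:G\to[0,\infty)$ there are unitaries $W_1,\dots,W_4$ with $\operatorname{tr}(W_i^\dagger W_j)=\delta_{ij}$, and numbers $t_i\ge0$, such that*

$$\Gamma_z(B)=\frac14\sum_{i=1}^4t_i\,W_iBW_i^\dagger,\qquad\|t\|_{s'}\le\|z\|_2 .$$

*Proof.* The group $SU(2)$ is the unit sphere in the real span of $1,iX,iY,iZ$, on which $\operatorname{tr}(A^\dagger B)$ is a real inner product. The quadratic form

$$W\mapsto4\,\mathbb E_U\,z(U)\operatorname{tr}(W^\dagger U)^2$$

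on this space is positive semidefinite. Choose an orthonormal eigenbasis $W_i$, with eigenvalues $t_i$. Each $W_i$ is a unit vector and hence a unitary. Writing $U=\sum_iu_iW_i$ with real $u_i$, we have $\mathbb E[z\,u_iu_j]=\delta_{ij}t_i/4$. This gives the formula for $\Gamma_z$.

The products $u_i^2u_j^2=|u_i|^2|u_j|^2$ have degree $(2,2)$ in $U$ and $\bar U$. Their averages over $G$ therefore equal those over the sphere:

$$\mathbb Eu_i^4=\tfrac18,\qquad\mathbb Eu_i^2u_j^2=\tfrac1{24}\quad(i\ne j). \tag{A4}$$

For $x\in\mathbb R^4$, it follows from Eq. (A1) that

$$\mathbb E\Big(\sum_ix_iu_i^2\Big)^2=\frac1{12}\sum_ix_i^2+\frac1{24}\Big(\sum_ix_i\Big)^2=(\mathbb Ex)^2+\tfrac13\operatorname{Var}x\le\|x\|_s^2 .$$

By Cauchy–Schwarz,

$$\frac14\sum_ix_it_i=\mathbb E\Big[z\sum_ix_iu_i^2\Big]\le\|z\|_2\|x\|_s .$$

Taking the supremum over $\|x\|_s=1$ finishes the proof. ∎

The basis $W_i$ depends on $z$. The next lemma shows that this does not obstruct an induction over the qubits.

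**Lemma A.2.** *Let $B_j\ge0$ be finitely many operators on a qubit and a register $R$, and let $z_j:G\to[0,\infty)$. With each $\Gamma_{z_j}$ acting on the qubit,*

$$\Big\|\sum_j\Gamma_{z_j}(B_j)\Big\|_{s'}\le\Big\|\sum_j\|z_j\|_2\,\Pi_RB_j\Big\|_{s'} .$$

*Proof.* Discard the terms with $z_j=0$, and rescale $z_j$ and $B_j$ so that $\|z_j\|_2=1$. Take $W_{ij}$ and $t_{ij}$ from Lemma A.1, and put $A_{ij}=\frac14W_{ij}B_jW_{ij}^\dagger$. Averaging over an orthonormal basis of unitaries completely depolarizes the qubit, so

$$\Sigma:=\sum_{i,j}A_{ij}=\sum_j\Pi_RB_j .$$

Let $F$ be the block row with entries $A_{ij}^{1/2}$, and let $\Theta$ be block diagonal with scalar blocks $t_{ij}$. Then

$$F\Theta F^\dagger=\sum_j\Gamma_{z_j}(B_j),\qquad FF^\dagger=\Sigma,\qquad(F^\dagger F)^{s'}=F^\dagger\Sigma^{s'-1}F .$$

Equation (A2) gives

$$\operatorname{Tr}\Big(\sum_j\Gamma_{z_j}(B_j)\Big)^{s'}\le\sum_{i,j}t_{ij}^{s'}\operatorname{Tr}[A_{ij}\Sigma^{s'-1}].$$

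The operator $\Sigma$ acts trivially on the qubit, so it commutes with every $W_{ij}$. The right-hand side therefore equals

$$\sum_j\Big(\frac14\sum_it_{ij}^{s'}\Big)\operatorname{Tr}[(\Pi_RB_j)\,\Sigma^{s'-1}].$$

Each bracket is at most one by Lemma A.1, and each trace is non-negative. The sum is thus at most $\operatorname{Tr}\Sigma^{s'}$. ∎

### 3. Proof of the theorem

We claim that, for every $B\ge0$ on $k$ qubits and every $z:G^k\to[0,\infty)$,

$$\|\Gamma_z(B)\|_{s'}\le\|z\|_2\operatorname{tr}B . \tag{A5}$$

The case $k=0$ is trivial. For $k\geq1$, let $R$ consist of the last $k-1$ qubits. Apply Lemma A.2 with indices $U'\in G^{k-1}$, functions $z(\cdot,U')$ and operators $|G|^{1-k}U'BU'^\dagger$. This yields

$$\|\Gamma_z(B)\|_{s'}\le\|\Gamma_\zeta(\Pi_RB)\|_{s'},\qquad\zeta(U')=\|z(\cdot,U')\|_2 .$$

Since $\|\zeta\|_2=\|z\|_2$ and $\operatorname{tr}\Pi_RB=\operatorname{tr}B$, Eq. (A5) follows by induction.

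To prove Eq. (7), we may assume $O\ge0$, because replacing $O$ by $|O|$ cannot decrease its left-hand side. Choose $B=2^k\sigma$ and $z(U)=\operatorname{Tr}[U\sigma U^\dagger O]$. By Hölder's inequality and Eq. (A5),

$$\|z\|_2^2=\operatorname{tr}[\Gamma_z(B)O]\le\|z\|_2\|O\|_s ,$$

which is Eq. (7).

For sharpness, let $\Omega$ be the projector onto $(|00\rangle+|11\rangle)/\sqrt2$. Its overlap with its image under $U_1\otimes U_2$ is $f=|\operatorname{tr}(U_1U_2^T)|^2$. Conditioning on $U_2$ and using the moments of the sphere, as in Eq. (A4), gives

$$\mathbb Ef=\tfrac14,\qquad\mathbb Ef^2=\tfrac18 . \tag{A6}$$

For $O=1+4\Omega$, we obtain

$$N_\Omega(O)=\mathbb E(1+4f)^2=5,\qquad\|O\|_s^2=\Big(\frac{5^s+3}4\Big)^{2/s}=3^{2/s}=5 .$$

Since $\|O\|_r$ is strictly increasing in $r$, Eq. (7) fails for every smaller index.

Finally, product states satisfy $a_\sigma(\kappa)\le3^{-|\kappa|}$, and by convexity so do all fully separable states. Equations (5) and (A3) then give $N_\sigma(O)\le\|O\|_{4/3}^2$. ∎

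## Appendix B: Proof of Theorem IV.2

### 1. Two properties of LTMs

Fix a support $\kappa$ and a qubit $m\in\kappa$. Given a Pauli string $P$ with support $\kappa$, order the letters cyclically as $X\to Y\to Z\to X$ and define two more strings:

- $Q$ acts only on $m$, with the letter following that of $P$;
- $Q'$ agrees with $P$ away from $m$, and has the remaining letter on $m$.

Then

$$QQ'=iP=-Q'Q . \tag{B1}$$

If $P$ is uniform with support $\kappa$, so is $Q'$, and $Q$ is uniform with support $\{m\}$.

We use Stinespring representations $\Lambda(A)=V^\dagger AV$ of adjoint channels, where $V$ is an isometry and the identity on the environment is omitted. For a map $\Delta$ from the system into the dilated space, we set $\|\Delta\|_r=\|(\Delta^\dagger\Delta)^{1/2}\|_r$.

The first lemma shows that the part of an operator that leaves $C$ entirely is a product of two errors.

**Lemma B.1.** *If $\kappa\cap C\ne\emptyset$ and $0<\beta\le1$, then*

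$$\mathbb E_{P\in\kappa}\|\Pi_D\mathcal E_l^\dagger P\|^2_{2/(1+\beta)}\le4p^\beta e_l(\kappa), \tag{B2}$$

$$\mathbb E_{P\in\kappa}\|\Pi_D\mathcal E_l^\dagger P\|_2^2\le4p . \tag{B3}$$

*Proof.* Let $\Lambda=\mathcal E_l^\dagger$. For any Pauli string $Q$, define

$$A_Q=\Pi_C\Lambda(Q),\qquad\Delta_Q=QV-VA_Q,\qquad e(Q)=1-\|A_Q\|_2^2 .$$

The average of $e(Q)$ over the strings with support $\lambda$ is $e_l(\lambda)$. Expanding the product gives

$$\Delta_Q^\dagger\Delta_{Q'}=\Lambda(QQ')-\Lambda(Q)A_{Q'}-A_Q\Lambda(Q')+A_QA_{Q'} .$$

Taking $Q'=Q$ and the trace shows that $\|\Delta_Q\|_2^2=e(Q)$. Also $\|\Delta_Q\|_\infty\le2$, since $A_Q$ is a contraction.

Now fix $m\in\kappa\cap C$ and choose $Q,Q'$ as in Eq. (B1). Then

$$\Delta_Q^\dagger\Delta_{Q'}-\Delta_{Q'}^\dagger\Delta_Q=2i\Lambda(P)-[\Lambda(Q),A_{Q'}]-[A_Q,\Lambda(Q')]+[A_Q,A_{Q'}].$$

Each commutator has one argument supported on $C$, so its partial trace over $C$ vanishes. Applying $\Pi_D$, we find for every $r\ge1$ that

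$$\|\Pi_D\Lambda(P)\|_r\le\|\Delta_Q^\dagger\Delta_{Q'}\|_r . \tag{B4}$$

For $r=2$, the square of the right-hand side is at most $4e(Q)$. Averaging proves Eq. (B3).

For $r=2/(1+\beta)$, Hölder's inequality bounds that square by $\|\Delta_Q\|_{2/\beta}^2\,e(Q')$. Since $e(Q)\le3e_l(\{m\})\le3p$,

$$\|\Delta_Q\|_{2/\beta}^2\le\|\Delta_Q\|_\infty^{2(1-\beta)}\|\Delta_Q\|_2^{2\beta}\le4^{1-\beta}(3p)^\beta\le4p^\beta .$$

Averaging $e(Q')$ proves Eq. (B2). ∎

The second lemma extends the refresh condition from single qubits to arbitrary supports.

**Lemma B.2.** *If $\kappa\cap D\ne\emptyset$, the chain started at $\kappa$ is killed during any $\tau$ consecutive layers with probability at least $\gamma/4$.*

*Proof.* Fix the local gates between these layers, and let $\Lambda(A)=V^\dagger AV$ be the adjoint of the resulting channel. Put $E=1-VV^\dagger$. For a Pauli string $P$, possibly multiplied by a phase, define

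$$k(P)=1-\|\Lambda(P)\|_2^2=\|EPV\|_2^2 .$$

The identity $EP_1P_2V=EP_1(EP_2V)+(EP_1V)\Lambda(P_2)$ implies

$$\sqrt{k(P_1P_2)}\le\sqrt{k(P_1)}+\sqrt{k(P_2)} .$$

Choose $m\in\kappa\cap D$ in Eq. (B1). Since $Q=iPQ'$, we get $k(Q)\le2k(P)+2k(Q')$.

Now average over $P$ and over the local gates. By Eq. (4), the left-hand side becomes the killing probability from $\{m\}$, which is at least $\gamma$. The right-hand side becomes four times the killing probability from $\kappa$. ∎

### 2. Proof of the theorem

Suppose that every reduced state $\sigma$ of $D$, initially or after a channel, satisfies

$$N_\sigma(O)\le K\|O\|_{2/(1+\beta)}^2\quad\text{for all Hermitian }O\text{ on }D. \tag{B5}$$

We prove Eq. (8) with $Kp^\beta$ in place of $p^\alpha$. This covers all three claims:

- Theorem IV.1 always allows $(\beta,K)=(\alpha,1)$.
- For fully separable states it allows $(\beta,K)=(1/2,1)$.
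- Since $\|O\|_s^2\le2^{(1-\alpha)|D|}\|O\|_1^2$ and $2^{1-\alpha}<3/2$, it also allows $(\beta,K)=(1,(3/2)^{|D|})$.

*First exit from $C$.* In Eq. (6), the trajectories that meet $C$ at all times contribute at most $S_L$. They contribute nothing if $\rho$ has the product form in the statement, because $a_\rho(\kappa)$ then vanishes whenever $\kappa$ meets $C$.

The support $\kappa_0$ meets $C$. Every other surviving trajectory therefore has a first step $j\to j+1$ with $\kappa_{j+1}\subseteq D$, where $\kappa_{j+1}$ may be empty. Put $l=L-j$, and let $\sigma$ be the random reduced state of $D$ just before $\mathcal U_l$. Iterating Eq. (4) over the earlier layers gives

$$\mathbb E[a_\rho(\kappa_L)\mid\kappa_{j+1}=\lambda]=\mathbb E_\sigma\,a_\sigma(\lambda)\qquad(\lambda\subseteq D).$$

By Eq. (5), an exit from $\kappa_j=\kappa$ at this step contributes

$$g_j(\kappa)=\sum_{\lambda\subseteq D}(T_l)_{\lambda,\kappa}\,\mathbb E_\sigma a_\sigma(\lambda)=\mathbb E_\sigma\,\mathbb E_{P\in\kappa}\,N_\sigma(\Pi_D\mathcal E_l^\dagger P).$$

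Combining Lemma B.1 with Eqs. (B5) and (5), we obtain for every $\kappa$ that meets $C$

$$g_j(\kappa)\le4Kp^\beta e_{L-j}(\kappa),\qquad g_j(\kappa)\le4p . \tag{B6}$$

It remains to bound $\mathbb E\sum_jg_j(\kappa_j)$, where the sum runs over the times $j<L$ at which the chain is alive and has not yet exited.

*Counting visits to $D$.* Say that a *window* opens at time $j$ if the chain is alive, $\kappa_j$ meets $D$, and $j$ belongs to no earlier window. The window consists of the times $j,\dots,j+\tau-1$. Let $\nu$ be the number of windows opened up to time $L$.

A further window can open only if the chain survives the $\tau$ steps of the current one. By Lemma B.2 and the Markov property, this has conditional probability at most $1-\gamma/4$. Hence $\mathbb E\nu\le4/\gamma$. By the second bound in Eq. (B6), the times inside windows contribute at most

$$4p\,\tau\,\mathbb E\nu\le\frac{16\,\tau p}{\gamma}.$$

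If the chain is alive at a time $j<L$ outside all windows, then $e_{L-j}(\kappa_j)$ is exactly the conditional probability that the next step kills it or opens a window. The chain is killed at most once, so the sum over these times satisfies

$$\mathbb E\sum_{j}e_{L-j}(\kappa_j)\le1+\mathbb E\nu\le\frac5\gamma .$$

By the first bound in Eq. (B6), these times contribute at most $20Kp^\beta/\gamma$. Adding the two contributions proves the theorem. ∎

## Appendix C: Proof of Theorem IV.3

Parts (a) and (b) use the channel $\mathcal E_{M,\sigma}$ of Section II, with $C=\{c\}$ and $\epsilon=\operatorname{tr}M=\mathbb Eq$. For a Pauli operator on $c$,

$$\mathcal E^\dagger_{M,\sigma}(P_c)=(1-M)P_c+MP_b .$$

Applying $\Pi_C$ gives $(1-\epsilon)P_c$, so $e_l(\{c\})=2\epsilon-\epsilon^2\le2\epsilon$. All dirty qubits are reset, so they are $(1,2/3)$-refreshed.

By Eq. (2), it suffices to estimate $\epsilon$ and $\mathbb Eq^2$. The latter is the probability that the test $M$ succeeds on two copies of $\sigma$ rotated by the same gates. We choose tests analogous to the Hamming spheres familiar from classical small-set expansion.

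### 1. Bell pairs

Take $\sigma=\Omega^{\otimes8j}$. Measure $\{\Omega,1-\Omega\}$ on each pair, and let $M$ be the event that exactly $6j$ pairs give the outcome $\Omega$, which we call passing. Then $\epsilon\le3^{-4j}$, and Stirling's formula gives

$$\epsilon=3^{-4j}\binom{8j}{6j}\Big(\frac34\Big)^{6j}\Big(\frac14\Big)^{2j}=\Theta\big(j^{-1/2}\,3^{-4j}\big).$$

By Eq. (A6), a given pair passes in both copies, in only the first, in only the second, or in neither, with probabilities $1/8$, $1/8$, $1/8$ and $5/8$. Different pairs are independent. Both tests succeed if these four outcomes occur $5j$, $j$, $j$ and $j$ times. Therefore

$$\mathbb Eq^2\ge\binom{8j}{5j,j,j,j}\frac{5^j}{8^{8j}}=5^{-4j}\binom{8j}{5j,j,j,j}\Big(\frac58\Big)^{5j}\Big(\frac18\Big)^{3j}=\Theta\big(j^{-3/2}\,5^{-4j}\big).$$

By Eq. (2), $\mathbb V^\infty_{\rho,Z}$ is at least a constant times

$$j^{-1}(3/5)^{4j}=j^{-1}\,(3^{-4j})^\alpha .$$

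Choose the least $j\geq1$ with $2\cdot3^{-4j}\le p$. Then $C$ has error rate $p$, we have $3^{-4j}\ge p/162$, and $|D|=16j+1=O(\log(1/p))$. This proves (a).

### 2. Single-qubit resets

Take $\sigma=|0\rangle\langle0|^{\otimes k}$ and measure $Z$ on each control qubit. The outcomes $x,y\in\{\pm1\}$ of one qubit in the two copies have the law $\pi_0(x,y)=(1+xy/3)/4$.

Fix a rational $\mu\in(0,1/2)$, and let $M$ be the event that the $k$ outcomes have mean $\mu$. Both tests succeed if the empirical law of the pairs $(x,y)$ is

$$\pi(x,y)=\pi_0(x,y)+\frac\mu4(x+y).$$

Let $k$ run through the multiples of a common denominator of $\pi$. Stirling's formula gives

$$\epsilon=e^{-kI_1+o(k)},\qquad\mathbb Eq^2\ge e^{-kI_2+o(k)},$$

where

$$I_1=\sum_x\frac{1+\mu x}2\ln(1+\mu x)=\frac{\mu^2}2+O(\mu^4),\qquad I_2=\sum_{x,y}\pi\ln\frac\pi{\pi_0}=\frac{3\mu^2}4+O(\mu^4).$$

Choose $\mu$ so that $I_2/I_1<3/2+\delta$, and take the least admissible $k$ with $2\epsilon\le p$. Then $\epsilon=p^{1+o(1)}$ as $p\to0$. Equation (2) gives $\mathbb V^\infty_{\rho,Z}\ge p^{I_2/I_1-1+o(1)}$, which proves (b).

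### 3. A slowly refreshed qubit

Take $C=\{c\}$ and $D=\{b\}$. Every $\tau$-th channel resets $b$ to $|0\rangle$. All other channels apply $e^{i\phi Z\otimes Z}$, with $\sin^2(2\phi)=3p/2$.

In a unitary layer, each singleton moves to $\{c,b\}$ with probability $p$, and $\{c,b\}$ moves to each singleton with probability $p/3$. Otherwise the support is unchanged. A reset layer fixes $\{c\}$. It sends $\{b\}$ to $\emptyset$ with probability $1/3$ and kills it otherwise.

Thus $C$ has error rate $p$. A chain started at $\{b\}$ is killed within $\tau$ layers with probability at least $\frac23(1-\tau p)\ge\frac12$.

Consider a period consisting, in the order seen by the chain, of $\tau-1$ unitary layers followed by a reset. The trajectories $\{c\}\to\{c,b\}\to\{b\}\to\emptyset$ within this period have total probability at least

$$\binom{\tau-1}2\cdot p\cdot\frac p3\cdot(1-\tau p)\cdot\frac13\ge\frac{\tau^2p^2}{108}.$$

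The chain stays at $\{c\}$ throughout a full period with probability at least $1-\tau p$. It does so throughout an initial incomplete period with probability at least $3/4$. Summing over the period in which absorption occurs, Eq. (6) gives

$$\liminf_{L\to\infty}\mathbb V^L_{\rho,Z}\ge\frac34\cdot\frac{\tau^2p^2}{108}\sum_{i\ge0}(1-\tau p)^i=\frac{\tau p}{144}.$$

This proves (c). ∎
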